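\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Scdk}{\mathcal{S}_{c,d,k}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The optimal signal-to-noise ratio of multi-penalty regularization]{The optimal signal-to-noise ratio for support recovery in unmixing problems by multi-penalty regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $k$-sparse vector in $\R^N$ is corrupted by componentwise bounded noise and then compressed to $m$ linear measurements. We ask which signal-to-noise ratio is needed for $\ell^1$--$\ell^2$ multi-penalty regularization, or for the Lasso, to return the exact support for every signal and every noise vector.

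We prove that every measurement matrix requires a ratio of order $kN/m$, and that the best matrices require $(8+o(1))\,kN/m$ in a polynomial range of dimensions. For the recovery of signs, the order cannot be improved even if an oracle selects the weight of the $\ell^1$-term. Thus the quadratic noise penalty gives no advantage over a single penalty once the matrix is optimized. In contrast, a penalty $\|v\|_q^q$ with $q$ close to $1$ reduces the ratio to $\sqrt{k}\,N/m$ times a logarithm, and no decoder can improve on this by more than the logarithm.
\end{abstract}

\maketitle

\section{Introduction}

A sensing device rarely meets a clean signal. Usually the sparse component of interest has been mixed with a background before any measurement is taken. The simplest model of this situation is the unmixing problem
\begin{equation}\label{eq:model}
y=A(u^\dagger+v^\dagger),\qquad A\in\R^{m\times N},\quad m<N,
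\end{equation}
where $u^\dagger$ has at most $k$ non-zero entries and $v^\dagger$ is noise. If the noise is random, compression multiplies its variance by about $N/m$. This is known as noise folding \cite{ACE}; its effect on support recovery is studied in \cite{ASZ}.

Decoders that model the noise explicitly were proposed as a remedy in \cite{AFP,NP}. Grasmair and Naumova \cite{GN} analyzed the functional
\begin{equation}\label{eq:multi}
T_{\alpha,\beta}(u,v)=\frac12\|A(u+v)-y\|_2^2+\alpha\|u\|_1+\frac\beta2\|v\|_2^2,
\end{equation}
known in statistics as lava \cite{CHL}. It contains the Lasso as the case $\beta=\infty$. They showed that, under a condition on $A$, the minimizer has the correct support if the non-zero entries of $u^\dagger$ exceed $c$, the entries of $v^\dagger$ stay below $d$, and $c/d$ is larger than a number $R_{\beta,k}$. This number is a maximum of matrix norms over all supports, which they evaluated numerically for $k=3$. Two questions remain. How small can the ratio $c/d$ be made by a good choice of the matrix and the parameters? And can a second penalty achieve something that $\ell^1$-regularization cannot achieve with any matrix?

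Recovery conditions for a given matrix go back to \cite{Fuchs,Tropp,ZY}, and they yield upper bounds in terms of the coherence. The sharp thresholds in \cite{Wainwright} concern Gaussian matrices and a fixed signal. The recent lower bound of order $k^2$ on the number of measurements under adversarial measurement noise \cite{CLTZ} also concerns Gaussian matrices. For bounded noise on the signal, the necessity of the gap conditions in \cite{AFP} is explicitly left open there. For arbitrary matrices, the argument of \cite{CDD} shows that noise of bounded $\ell^2$-norm is amplified by $\sqrt{N/m}$. We are not aware of an earlier lower bound for \eqref{eq:multi}, or for the Lasso, that holds for all matrices and grows with $k$ in the model \eqref{eq:model}.

Here we answer both questions. Let $R(m,N,k)$ be the smallest ratio $c/d$ that any $A$, $\alpha$ and $\beta$ can handle. We prove that
\[
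R(m,N,k)\ge 2(k-1)\Bigl(\frac Nm-1\Bigr)
\]
without any assumption of normalization, incoherence or randomness. This order is attained if $N\ge2m$, $N$ is polynomial in $m$, and $m$ is at least a large multiple of $k^2$. We also determine the constant:
\begin{equation}\label{eq:law}
R(m,N,k)=(8+o(1))\,\frac{kN}{m}
\qquad\text{if}\quad 1\ll\frac Nm\ll\min\Bigl\{k,\frac m{k^2}\Bigr\}.
\end{equation}
The optimum is the same for each $\beta$, including $\beta=\infty$. A subquadratic noise penalty, however, improves on it by a factor of order $\sqrt k/\log(kN/m)$.

\subsection{Content of the paper}
Section~\ref{se:setup} translates support recovery into an inequality for the inverses of small Gram matrices. Sections~\ref{se:lower} and~\ref{se:upper} contain the main result, namely the lower and upper bounds that make up \eqref{eq:law}. In Section~\ref{se:oracle} we let $\alpha$ depend on the signal and the noise. Section~\ref{se:subq} treats subquadratic penalties and compares them with arbitrary decoders.

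\section{Multi-Penalty Regularization and Gram Matrices}\label{se:setup}

We assume that $2\le k\le m<N$ and write $\rho=N/m$. The letters $C,C_0,C_1,\dots$ denote positive absolute constants. As in \cite{GN}, the set $\Scdk$ consists of all pairs $(u^\dagger,v^\dagger)$ such that $\|v^\dagger\|_\infty<d$ and $u^\dagger$ has at most $k$ non-zero entries, all of modulus larger than $c$. The value $\beta=\infty$ stands for the constraint $v=0$.

\begin{definition}
Given $A$ and $\beta\in(0,\infty]$, a parameter $\alpha>0$ is \emph{admissible} for $\Scdk$ if, for all $(u^\dagger,v^\dagger)\in\Scdk$, every minimizer $(u,v)$ of \eqref{eq:multi} with data \eqref{eq:model} satisfies $\supp u=\supp u^\dagger$. We define $R(m,N,k)$ as the infimum of the ratios $c/d$ for which some $A\in\R^{m\times N}$ and some $\beta$ have an admissible parameter.
\end{definition}

By \cite[Lemma 1]{GN}, which is obtained by eliminating $v$, the first components of the minimizers of \eqref{eq:multi} are exactly the minimizers of
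\begin{equation}\label{eq:lasso}
\frac12\bigl\langle G(u-u^\dagger-v^\dagger),u-u^\dagger-v^\dagger\bigr\rangle+\alpha\|u\|_1,
\qquad G=A^*\Bigl(\Id+\frac{AA^*}\beta\Bigr)^{-1}A.
\end{equation}
The matrix $G$ is positive semi-definite of rank at most $m$. Multiplying $G$ and $\alpha$ by the same positive number does not change the minimizers.

\begin{remark}\label{re:beta}
If $\Phi\in\R^{m\times N}$ has operator norm less than $\sqrt\beta$, then $A=(\Id-\Phi\Phi^*/\beta)^{-1/2}\Phi$ gives $G=\Phi^*\Phi$. Up to scaling, every positive semi-definite matrix of rank at most $m$ therefore occurs for every $\beta$. In particular, $R(m,N,k)$ does not change if $\beta$ is prescribed.
\end{remark}

Suppose that the principal submatrix $G_{SS}$ is invertible. For $i\in S$ we put
\begin{gather*}
Q^S=G_{SS}^{-1},\qquad r^{i,S}=\sum_{j\in S}Q^S_{ij}\,Ge_j,\\
\nu_i^S=\|r^{i,S}\|_1,\qquad
\sigma_i^S=\sum_{j\in S\setminus i}|Q^S_{ij}|,\qquad
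\gamma_i^S=Q^S_{ii}-\sigma_i^S.
\end{gather*}
We omit the superscript $S$ when it is clear. The vector $r^{i,S}$ is the unique combination of the columns $Ge_j$, $j\in S$, that equals $1$ at $i$ and vanishes on $S\setminus i$. Block inversion gives, for $j\in S$ and $i,l\in S\setminus j$,
\begin{equation}\label{eq:schur}
Q^{S\setminus j}_{il}=Q_{il}-\frac{Q_{ij}Q_{jl}}{Q_{jj}},
\qquad
r^{i,S\setminus j}=r^{i,S}-\frac{Q_{ij}}{Q_{jj}}\,r^{j,S}.
\end{equation}

The next lemma is a worst-case form of the optimality conditions used in \cite{Fuchs,GN,Wainwright}.

\begin{lemma}\label{le:crit}
Scale \eqref{eq:lasso} so that $\alpha=c/2$, and let $\delta=2d/c$. If $\alpha$ is admissible for $\Scdk$, then for all $|S|\le k$ the matrix $G_{SS}$ is invertible and
\begin{equation}\label{eq:crit}
\delta\nu_i^S+\sigma_i^S\le\min\bigl\{Q^S_{ii},\,2-Q^S_{ii}\bigr\},\qquad i\in S.
\end{equation}
Conversely, if this holds for all $|S|\le k+1$, then $\alpha$ is admissible.
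\end{lemma}

\begin{proof}
A vector $u$ minimizes \eqref{eq:lasso} if and only if $\xi=G(u^\dagger+v^\dagger-u)$ satisfies $\|\xi\|_\infty\le\alpha$ and $\xi_i=\alpha\sgn u_i$ on $\supp u$.

Suppose that all minimizers have support $I$. If $z\ne0$ is supported in $I$ and $G_{II}z_I=0$, then $Gz=0$ and $\langle\xi,z\rangle=0$. The functional is then constant along $u+\R z$ until an entry vanishes, which is a contradiction. So $G_{II}$ is invertible.

Now let $I=\supp u^\dagger$ and $s\in\{\pm1\}^I$. The vector $u$ supported in $I$ with $\xi_I=\alpha s$ is given by
\begin{equation}\label{eq:K1}
u_i=u_i^\dagger+\langle r^{i,I},v^\dagger\rangle-\alpha(Q^Is)_i,\qquad i\in I.
\end{equation}
The corresponding $\xi$ depends on $s$ and $v^\dagger$, but not on the entries of $u^\dagger$. If $j\notin I$, $S=I\cup j$, and $G_{SS}$ is invertible, then $(Q^S\xi_S)_j=\langle r^{j,S},v^\dagger\rangle$. Hence $|\xi_j|\le\alpha$ is equivalent to
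\begin{equation}\label{eq:K2}
\Bigl|\langle r^{j,S},v^\dagger\rangle-\alpha\sum_{l\in I}Q^S_{jl}s_l\Bigr|\le\alpha Q^S_{jj}.
\end{equation}

Let $\alpha$ be admissible, and take $u_I^\dagger=Ls$ with $L$ large. Formula \eqref{eq:K1}, applied with the sign vector of the minimizer, shows that this sign vector is $s$. Thus $\|\xi\|_\infty\le\alpha$ for all $s$ and all $\|v^\dagger\|_\infty<d$. Taking the supremum in \eqref{eq:K2} gives $d\nu_j^S+\alpha\sigma_j^S\le\alpha Q_{jj}^S$.

Next suppose that $s_i\bigl(\alpha(Q^Is)_i-\langle r^{i,I},v^\dagger\rangle\bigr)>c$ for some $i$, $s$ and $v^\dagger$. Choose this number as $s_iu_i^\dagger$, and keep the other entries equal to $Ls_l$. Then \eqref{eq:K1} defines a minimizer with $u_i=0$, which is impossible. Therefore $d\nu_i^I+\alpha(Q^I_{ii}+\sigma_i^I)\le c$. Dividing both inequalities by $\alpha$ gives \eqref{eq:crit}.

Conversely, assume \eqref{eq:crit} for $|S|\le k+1$, and take $s=\sgn u_I^\dagger$. Then the vector \eqref{eq:K1} has signs $s$, and \eqref{eq:K2} holds strictly. So it is a minimizer. All minimizers have the same $\xi$, hence they vanish outside $I$, and hence they equal $u$.
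\end{proof}

\section{Sets of Exact Support Recovery---Lower Bounds}\label{se:lower}

The idea is to construct, for each $i$, a vector in the range of $G$ that equals $1$ at $i$ and is small elsewhere. A space of dimension $m$ cannot contain too many such vectors. The columns of $G$ need not have this property, since \eqref{eq:crit} allows strong correlations and very different diagonal entries. We use averages of the vectors $r^{i,S}$ instead.

In the following three lemmas, $G$ is positive semi-definite of rank at most $m$, $\delta>0$, the matrices $G_{SS}$ with $|S|\le k$ are invertible, and
\begin{equation}\label{eq:H}
\delta\nu_i^S\le\gamma_i^S\quad\text{and}\quad\sigma_i^S\le1
\qquad\text{for } i\in S,\ |S|\le k.
\end{equation}
This is weaker than \eqref{eq:crit}, and it implies $\gamma_i^S>0$. We write $g_i=1/G_{ii}$. We will use the identity
\begin{equation}\label{eq:energy}
\langle Qf,f\rangle=\sum_{j}\gamma_jf_j^2+\sum_{j<l}|Q_{jl}|\bigl(f_j+\sgn(Q_{jl})f_l\bigr)^2,
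\end{equation}
which presents $Q$ as the energy of a signed electrical network. The first lemma collects standard facts about such matrices; compare \cite{CM}.

\begin{lemma}\label{le:network}
For $i\in S'\subset S$ with $|S|\le k$ we have
\[
\gamma_i^S\le\gamma_i^{S'}\le g_i\le Q_{ii}^{S'}\le Q_{ii}^S.
\]
Moreover, with all quantities referring to $S$,
\begin{equation}\label{eq:star}
\gamma_i+\sum_{j\in S\setminus i}\frac{|Q_{ij}|\gamma_j}{|Q_{ij}|+\gamma_j}\le g_i.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:schur}, we have $Q_{ii}^{S\setminus j}\le Q_{ii}$ and
\[
\gamma_i^{S\setminus j}\ge\gamma_i+|Q_{ij}|-\frac{|Q_{ij}|}{Q_{jj}}\sigma_j\ge\gamma_i.
\]
For $S=\{i\}$ both quantities equal $g_i$. This proves the chain of inequalities.

Next, $g_i=1/(Q^{-1})_{ii}$ is the minimum of $\langle Qf,f\rangle$ subject to $f_i=1$. Drop from \eqref{eq:energy} all pairs that do not contain $i$, and minimize over each $f_j$ separately. This gives \eqref{eq:star}.
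\end{proof}

The central step is the following averaging lemma.

\begin{lemma}\label{le:average}
Let $U$ be a set of indices, let $i\in S_0$, and let $n\ge1$ be an integer with $|S_0|+n\le k$. Denote by $\mathcal F$ the family of sets $S=S_0\cup V$ with $V\subset U\setminus S_0$ and $|V|\le n$. For such a set put
\[
x(S)=\delta\nu_i^S,\qquad z(S)=\sum_{j\in V}\frac{g_j|Q_{ij}^S|}{Q^S_{jj}}.
\]
Let $\Gamma$ be either of the two numbers
\[
\max_{\mathcal F}x\cdot\max_{\mathcal F}z,
\qquad
\frac14\Bigl(\max_{\mathcal F}(x+z)+\frac1n\Bigr)^2.
\]
Then the range of $G$ contains a vector $r$ with $r_i=1$ and
\[
\sum_{j\in U\setminus i}g_jr_j^2\le\frac{\Gamma}{\delta n}.
\]
\end{lemma}

\begin{proof}
If $U\subset S_0$, take $r=r^{i,S_0}$. Otherwise fix $a\in\{0,1\}$ and define
\[
L(S,j)=a\,x(S)+n\,g_j|r_j^{i,S}|,\qquad
b=\max_{\mathcal F}(ax+z)+\frac an,
\]
for $S\in\mathcal F$ and $j\in U\setminus S_0$.

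Let $\pi$ be a probability distribution on $U\setminus S_0$. Draw $j_1,\dots,j_n$ independently from $\pi$, and set
\[
S=S_0\cup\{j_1,\dots,j_n\},\qquad S_t=S_0\cup\{j_l:l\ne t\},\quad 1\le t\le n.
\]
If $j_t$ was drawn more than once, then $S_t=S$ and $r_{j_t}^{i,S_t}=0$. Otherwise $S_t=S\setminus j_t$. In this case \eqref{eq:schur} and $\delta\nu_{j_t}^S\le Q^S_{j_tj_t}$ give
\[
|r_{j_t}^{i,S_t}|=\frac{|Q^S_{ij_t}|}{Q^S_{j_tj_t}},\qquad
x(S_t)\le x(S)+|Q^S_{ij_t}|.
\]
The indices of the second kind are distinct, and $\sigma_i^S\le1$. Hence
\[
\frac1n\sum_{t=1}^nL(S_t,j_t)\le a\Bigl(x(S)+\frac1n\Bigr)+z(S)\le b.
\]
Since $j_t$ is independent of $S_t$, taking expectations shows that some $S'\in\mathcal F$ satisfies $\sum_j\pi_jL(S',j)\le b$.

As $\pi$ was arbitrary, the minimax theorem for finite games gives a distribution $\mu$ on $\mathcal F$ with $\sum_S\mu_SL(S,j)\le b$ for every $j$. The vector $r=\sum_S\mu_Sr^{i,S}$ equals $1$ at $i$, vanishes on $S_0\setminus i$, and satisfies
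\[
\delta\|r\|_1\le\max_{\mathcal F}x,\qquad
a\,\delta\|r\|_1+n\max_{j\in U\setminus i}g_j|r_j|\le b.
\]
The sum to be estimated is at most $\|r\|_1\max_{j\in U\setminus i}g_j|r_j|$. The choice $a=0$ gives the first value of $\Gamma$. The choice $a=1$, with the inequality of arithmetic and geometric means, gives the second.
\end{proof}

We combine this with the trace argument behind the Welch bound \cite{Welch}; see also \cite{Alon}.

\begin{lemma}\label{le:trace}
Suppose that for each $i\in U$ the range of $G$ contains a vector $r^i$ with $r^i_i=1$ and $\sum_{j\in U\setminus i}g_j(r_j^i)^2\le\Lambda g_i$. Then $|U|\le m(1+\Lambda)$. In particular, \eqref{eq:H} implies
\begin{equation}\label{eq:basic}
N\le m\Bigl(1+\frac1{\delta(k-1)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $M=\bigl(r_j^i\sqrt{g_j/g_i}\bigr)_{i,j\in U}$ has unit diagonal and rank at most $m$. Its trace is bounded by the sum of its singular values, so
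\[
|U|^2\le m\|M\|_F^2\le m|U|(1+\Lambda).
\]
For \eqref{eq:basic}, apply Lemma~\ref{le:average} with $U=\{1,\dots,N\}$, $S_0=\{i\}$ and $n=k-1$. By Lemma~\ref{le:network} we have $x(S)\le g_i$ and $z(S)\le\sigma_i^S\le1$.
\end{proof}

\begin{theorem}\label{th:lower}
For all $2\le k\le m<N$,
\[
R(m,N,k)\ge2(k-1)\Bigl(\frac Nm-1\Bigr)
\quad\text{and}\quad
R(m,N,k)\ge\frac{8k}{1+Ck^{-1/15}}\Bigl(\frac Nm-3\Bigr).
\]
\end{theorem}

\begin{proof}
Assume that an admissible parameter exists. By Lemma~\ref{le:crit} we may assume \eqref{eq:crit}, with $c/d=2/\delta$. The first bound is then \eqref{eq:basic}. It implies the second one for bounded $k$, so let $k$ be large. Put
\[
\varepsilon=k^{-1/15},\qquad n_0=\lceil\varepsilon k\rceil,\qquad
k'=k-n_0,\qquad n_1=k'-n_0-1.
\]
Then $n_1=(1-O(\varepsilon))k$. We split the indices into three classes and apply Lemma~\ref{le:trace} to each of them.

\emph{First class.} Let $U_1$ consist of the indices $i$ for which some $S_0\ni i$ with $|S_0|\le k'$ satisfies $\gamma_i^{S_0}\le\varepsilon^2g_i$. Apply Lemma~\ref{le:average} with this $S_0$, with $U=U_1$, and with $n=n_0$. By Lemma~\ref{le:network}, $x(S)\le\varepsilon^2g_i$ and $z(S)\le1$. Thus
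\begin{equation}\label{eq:U1}
|U_1|\le m\Bigl(1+\frac\varepsilon{\delta k}\Bigr).
\end{equation}

\emph{Second class.} Let $U_2$ consist of the indices $i\notin U_1$ with $g_i\le\varepsilon^3$. Apply Lemma~\ref{le:average} with $S_0=\{i\}$, $U=U_2$ and $n=n_1$. For $j\in S\setminus i$ we have $g_j\le\varepsilon^{-2}\gamma_j$ and $Q_{jj}\ge|Q_{ij}|+\gamma_j$. Hence \eqref{eq:star} gives $z(S)\le\varepsilon^{-2}g_i\le\varepsilon$. Since $x(S)\le g_i$, we obtain
\begin{equation}\label{eq:U2}
|U_2|\le m\Bigl(1+\frac\varepsilon{\delta n_1}\Bigr).
\end{equation}

\emph{Third class.} Let $U_3$ consist of the remaining indices. If $S\subset U_3$ and $|S|\le k'$, then $\gamma_j^S\ge\varepsilon^5$ for all $j\in S$. By \eqref{eq:crit}, the absolute row sums of $Q^S$ are at most $2$. So the eigenvalues of $G_{SS}$ lie in $[1/2,\varepsilon^{-5}]$.

Fix $i\in U_3$. Among the sets $S_0\subset U_3$ with $i\in S_0$ and $|S_0|\le n_0+1$, choose one that maximizes $Q_{ii}^{S_0}$. We apply Lemma~\ref{le:average} with this $S_0$, with $U=U_3$, and with $n=n_1$. Let $S=S_0\cup V\in\mathcal F$ and $Q=Q^S$. We first show that the entries $Q_{ij}$, $j\in V$, are small.

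Put $f=Qe_i/Q_{ii}$. Every $f'\in\R^S$ with $f'_i=1$ satisfies
\begin{equation}\label{eq:pyth}
\langle G_{SS}f',f'\rangle=\frac1{Q_{ii}}+\langle G_{SS}(f'-f),f'-f\rangle.
\end{equation}
In the same way, if $i\in S'\subset S$, the minimum of the left-hand side over such vectors supported in $S'$ is $1/Q_{ii}^{S'}$. Let $f'$ be obtained from $f$ by keeping $f_i$ and the $n_0$ other entries of largest modulus. Since $\sum_{j\ne i}|f_j|\le1$, we have $\|f'-f\|_2^2\le1/n_0$. The choice of $S_0$ therefore gives
\[
\frac1{Q_{ii}^{S_0}}\le\frac1{Q_{ii}}+\frac{\varepsilon^{-5}}{n_0}.
\]
On the other hand, inserting the minimizer supported in $S_0$ into \eqref{eq:pyth} gives
\[
\frac1{Q_{ii}^{S_0}}\ge\frac1{Q_{ii}}+\frac12\sum_{j\in V}f_j^2
\ge\frac1{Q_{ii}}+\frac18\sum_{j\in V}Q_{ij}^2.
\]
Thus $\sum_{j\in V}Q_{ij}^2\le8\varepsilon^{-6}/k=8\varepsilon^9$.

Now \eqref{eq:star} and the inequality $a\gamma/(a+\gamma)\ge a-a^2/\gamma$ yield
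\[
x(S)+z(S)\le\gamma_i+\sum_{j\in V}|Q_{ij}|
\le g_i+\sum_{j\in V}\frac{Q_{ij}^2}{\gamma_j}\le g_i+8\varepsilon^4.
\]
By \eqref{eq:crit}, also $x(S)+z(S)\le1$. Since $1/n_1\le\varepsilon^4$ and $g_i>\varepsilon^3$, it follows that
\[
x(S)+z(S)+\frac1{n_1}\le(1+9\varepsilon)\min\{g_i,1\}\le(1+9\varepsilon)\sqrt{g_i}.
\]
The second value of $\Gamma$ in Lemma~\ref{le:average} now gives
\begin{equation}\label{eq:U3}
|U_3|\le m\Bigl(1+\frac{(1+9\varepsilon)^2}{4\delta n_1}\Bigr).
\end{equation}

Adding \eqref{eq:U1}, \eqref{eq:U2} and \eqref{eq:U3}, we obtain $\rho-3\le(1+C\varepsilon)/(4\delta k)$. As $c/d=2/\delta$, this is the claim.
\end{proof}

\section{Sets of Exact Support Recovery---Optimal Matrices}\label{se:upper}

By Remark~\ref{re:beta} and Lemma~\ref{le:crit}, it suffices to find a matrix $\Phi$ with at most $m$ rows such that $G=\Phi^*\Phi$ satisfies \eqref{eq:crit} for $|S|\le k+1$. Our matrices have unit columns. For $i\in S$ let $I=S\setminus i$, and let $w=G_{II}^{-1}G_{Ii}$, extended by zero outside $I$. Block inversion gives
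\begin{equation}\label{eq:w}
Q_{ii}=\frac1{1-\langle w,Ge_i\rangle},\qquad
\sigma_i=Q_{ii}\|w\|_1,\qquad
r^{i,S}=Q_{ii}\,G(e_i-w),
\end{equation}
where $\langle w,Ge_i\rangle=\|\Phi w\|_2^2\ge0$.

The correct order follows from the usual coherence estimate, applied to the polynomial matrices of DeVore \cite{DeVore}.

\begin{proposition}\label{pr:order}
Let $\kappa$ be a positive integer with $N\le m^\kappa$ and $m\ge256\kappa^2k^2$. Then $R(m,N,k)\le128\,\kappa\,kN/m$.
\end{proposition}

\begin{proof}
Let $D=8\kappa k$, and choose a prime $P\in[m/(2D),m/D]$. Then $P\ge\sqrt m\ge D$ and $P^{2\kappa}\ge N$. Identify $j\in\{0,\dots,N-1\}$ with the polynomial $p_j$ over $\mathbb F_P$ whose coefficients are the base-$P$ digits of $j$. Its degree is less than $2\kappa$. Index the rows of $\Phi$ by $\{0,\dots,D-1\}\times\mathbb F_P$, and let the $j$-th column be $D^{-1/2}$ times the indicator of the graph of $p_j$.

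The off-diagonal entries of $G$ lie between $0$ and $2\kappa/D=1/(4k)$. Polynomials that differ only in their constant term have disjoint graphs. So each row of $\Phi$ has at most $\lceil N/P\rceil$ non-zero entries, and $\|Ge_j\|_1\le\lceil N/P\rceil\le3D\rho$ for all $j$.

A Neumann series gives $\|w\|_1\le1/3$, and hence $\langle w,Ge_i\rangle\le1/12$. By \eqref{eq:w},
\[
1\le Q_{ii}\le\frac{12}{11},\qquad\sigma_i\le\frac4{11},\qquad
\nu_i\le\frac{48}{11}D\rho.
\]
Thus \eqref{eq:crit} holds with $\delta=1/(8D\rho)$, that is, with $c/d=128\kappa k\rho$.
\end{proof}

To reach the constant $8$, we use the incidence matrix of lines and give its entries random signs.

\begin{theorem}\label{th:upper}
Let $k\to\infty$ and $N/m=o(\min\{k,m/k^2\})$. Then
\[
R(m,N,k)\le(8+o(1))\frac{kN}m.
\]
If in addition $N/m\to\infty$, then equality holds.
\end{theorem}

\begin{proof}
The last statement follows from Theorem~\ref{th:lower}.

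\emph{The matrix.} Let $D=2k$ and $\theta=32k^2\rho/m=o(1)$. Let $P$ be the smallest prime with $P\ge(1+\theta)D\rho$. By the prime number theorem,
\[
P=(2+o(1))k\rho=o(k^2).
\]
Consider the $DP$ points of $\{0,\dots,D-1\}\times\mathbb F_P$ and the $P^2$ graphs of affine functions, which we call lines. Each line has $D$ points, each point lies on $P$ lines, and two lines share at most one point. Put $\Phi_{xj}=\pm D^{-1/2}$, with independent uniform signs, if the point $x$ lies on the line $j$, and $\Phi_{xj}=0$ otherwise. Then $G=\Phi^*\Phi$ satisfies
\[
G_{jj}=1,\qquad |G_{jl}|\le\frac1{2k}\quad(j\ne l),\qquad\|Ge_j\|_1=P.
\]

The final matrix is block diagonal with $\lceil N/P^2\rceil$ copies of $\Phi$, with surplus columns deleted. For large $k$ its number of rows is at most
\[
\frac{DN}P+DP\le\frac m{1+\theta}+\frac{\theta m}2\le m.
\]
Condition \eqref{eq:crit} splits over the blocks and is preserved when columns are deleted. So it suffices to verify it for $\Phi$.

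\emph{The signs.} Let $\tau=5\sqrt{k\log P}=o(k)$. We claim that the signs can be chosen so that
\begin{equation}\label{eq:flat}
\|\Phi h\|_2^2\ge\|h\|_2^2-\tau,\qquad
\|Gh\|_1\le P\bigl(1+\sqrt P+\tau\bigr)=o(kP)
\end{equation}
for all $k$-sparse $h$ with $\|h\|_\infty\le1$. The function $\|\Phi h\|_2^2-\|h\|_2^2$ is affine in each coordinate, and $\|Gh\|_1$ is convex. Hence it suffices to consider $h\in\{\pm1\}^I$ with $|I|=k$. There are at most $P^{3k}$ such vectors. Fix one of them.

Let $n_x$ be the number of lines in $I$ through $x$. The variables $Z_x=(\Phi h)_x^2$ are independent and non-negative, with
\[
\sum_x\E Z_x=k,\qquad
\sum_x\E Z_x^2\le\frac3{D^2}\sum_xn_x^2\le\frac{3(kD+k^2)}{D^2}=\frac94.
\]
From $\E e^{-tZ_x}\le\exp(-t\E Z_x+t^2\E Z_x^2/2)$ for $t\ge0$, the first inequality in \eqref{eq:flat} fails with probability at most $e^{-\tau^2/5}=P^{-5k}$.

For the second inequality, condition on the columns in $I$. The variables $|(Gh)_j|$, $j\notin I$, are then independent and lie in $[0,1/2]$. Since always $\|\Phi h\|_2^2\le2k$,
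\[
\sum_{j\notin I}\E(Gh)_j^2\le\frac PD\|\Phi h\|_2^2\le P.
\]
By the Cauchy--Schwarz inequality, $\sum_{j\notin I}|(Gh)_j|$ has mean at most $P^{3/2}$. By Hoeffding's inequality, it exceeds its mean by $P\tau$ with probability at most $e^{-8\tau^2}\le P^{-5k}$. The entries in $I$ contribute at most $2k\le P$. A union bound proves the claim.

\emph{The recovery condition.} Let $i\in S$ and $|S|\le k+1$. The matrix $G_{SS}$ is strictly diagonally dominant, and a Neumann series gives $\|w\|_\infty\le1/k$. So \eqref{eq:flat} applies to $h=kw$. It yields $\|Gw\|_1=o(P)$ and
\[
\|w\|_1^2\le k\|w\|_2^2\le k\langle w,Ge_i\rangle+\frac\tau k\le\frac12\|w\|_1+o(1).
\]
Therefore $\|w\|_1\le1/2+o(1)$. By \eqref{eq:w}, uniformly in $i$ and $S$,
\[
Q_{ii}=1+o(1),\qquad\sigma_i\le\frac12+o(1),\qquad\nu_i\le(2+o(1))k\rho.
\]
Hence \eqref{eq:crit} holds with $\delta=(1-o(1))/(4k\rho)$, that is, with $c/d=(8+o(1))k\rho$.
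\end{proof}

\begin{remark}
For $k=N^a$ and $m=N^b$ with fixed $a$ and $b$, the order $kN/m$ is exact whenever $0<2a<b<1$. The constant $8$ is exact whenever $0<1-b<a<b-1/2$.
\end{remark}

\section{Adaptive Parameters}\label{se:oracle}

In practice $\alpha$ is selected after the data are known, for instance by searching the regularization path \cite{GKN}. We now show that, for fixed $\beta$, no such rule improves the order needed for sign recovery, even if the rule knows $u^\dagger$ and $v^\dagger$.

\begin{theorem}\label{th:oracle}
Fix $A\in\R^{m\times N}$ and $\beta\in(0,\infty]$. Suppose that for each $(u^\dagger,v^\dagger)\in\Scdk$ there is some $\alpha>0$ for which every minimizer of \eqref{eq:lasso} has the same support and signs as $u^\dagger$. Then
\[
\frac cd\ge\frac{k-4}{16}\Bigl(\frac Nm-1\Bigr).
\]
\end{theorem}

\begin{proof}
We may assume $k\ge5$. As in Lemma~\ref{le:crit}, the matrices $G_{SS}$ with $|S|\le k$ are invertible, and \eqref{eq:K2} with $v^\dagger=0$ shows that $\gamma_i^S\ge0$.

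Let $t=\lceil k/2\rceil$. Let $B$ be the maximum of $Q_{ii}^S$ over $i\in S$ and $|S|\le t$, attained at $i_0\in I_0$. We first note that
\begin{equation}\label{eq:double}
Q_{ii}^S\le2B\qquad\text{for } i\in S,\ |S|\le2t-1.
\end{equation}
Indeed, write $S=S_1\cup S_2$, where both sets contain $i$ and have at most $t$ elements. By the Schur complement formula, $Q_{ii}^{S_1}$ is the minimum of $\langle Q^Sf,f\rangle$ over all $f$ that agree with $e_i$ on $S_1$. So \eqref{eq:energy} gives $Q_{ii}^{S_1}\ge\gamma_i^S+\sum_{j\in S_1\setminus i}|Q_{ij}^S|$. Adding the same inequality for $S_2$ proves \eqref{eq:double}.

We use $I_0$ to force $\alpha$ to be small. Let $S$ be disjoint from $I_0$, with $|S|\le t-1$, and let $i\in S$. Write
\[
Q=Q^{S\cup I_0},\qquad r=r^{i,S\cup I_0},\qquad I=(S\cup I_0)\setminus i.
\]
Choose $s\in\{\pm1\}^I$ as follows. For $l\ne i_0$ require $Q_{il}s_l\le0$. Then choose $s_{i_0}$ so that $s_{i_0}(Q^Is)_{i_0}\ge Q^I_{i_0i_0}$. By \eqref{eq:schur}, the last number is at least $B$.

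Let $u^\dagger$ equal $c's$ on $I$ and vanish elsewhere, where $c'>c$. For any $\|v^\dagger\|_\infty<d$ and a corresponding successful $\alpha$, formula \eqref{eq:K1} gives
\[
\alpha B<c'+s_{i_0}\langle r^{i_0,I},v^\dagger\rangle.
\]
The same inequality for $-v^\dagger$, with its own parameter, shows that the last term is less than $c'$. Hence $\alpha<2c'/B$.

Put $\tilde\gamma=Q_{ii}-\sum_{l\in S\setminus i}|Q_{il}|$. By diagonal dominance, $|Q_{ii_0}|\le\tilde\gamma$. Thus \eqref{eq:K2} gives $\langle r,v^\dagger\rangle\le2\alpha\tilde\gamma$. Taking the supremum over $v^\dagger$ and letting $c'\to c$, we obtain
\begin{equation}\label{eq:oracle}
d\|r\|_1\le\frac{4c}B\,\tilde\gamma.
\end{equation}

Now let $\tilde G$ be $2B$ times the Schur complement of $G_{I_0I_0}$ in $G$. It has size $N-|I_0|$ and rank at most $m-|I_0|$. We have $\tilde G_{SS}^{-1}=Q_{SS}/(2B)$, and the vector associated with $\tilde G$, $i$ and $S$ is the restriction of $r$. By \eqref{eq:double} and \eqref{eq:oracle}, $\tilde G$ satisfies \eqref{eq:H} with $\delta=d/(8c)$ and with $t-1$ in place of $k$. So \eqref{eq:basic} gives
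\[
\frac Nm\le\frac{N-|I_0|}{m-|I_0|}\le1+\frac{8c}{d(t-2)}.
\]
Since $t-2\ge(k-4)/2$, the claim follows.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Proposition 2]{GN}, the proof given there provides such a parameter for every support as soon as $c/d>R_{\beta,k}$. Hence $R_{\beta,k}\ge(k-4)(N/m-1)/16$ for every $A$ and $\beta$ to which that proposition applies.
\end{remark}

\section{Subquadratic Noise Penalties}\label{se:subq}

We finally replace \eqref{eq:multi} by the convex functional
\begin{equation}\label{eq:multiq}
\frac12\|A(u+v)-y\|_2^2+\alpha\|u\|_1+\frac\beta q\|v\|_q^q.
\end{equation}
For componentwise bounded noise it may seem natural to take $q\ge2$, which is the range treated in \cite{NP}. We show that exponents close to $1$ overcome Theorems~\ref{th:lower} and~\ref{th:oracle}. The reason is that $u$ is a soft thresholding of $u+v$, and for small $q$ the threshold can be large without much bias in $u+v$. This is related to thresholding an $\ell^1$-solution in a second step \cite{MY,SZ}, but here the minimizer itself has the correct support.

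\begin{theorem}\label{th:subq}
Let $1<q\le4/3$, $p=q/(q-1)$ and $K=(\sqrt k\,N/m)^{1/(p-2)}$. Assume that
\[
m\ge CpK^2k\qquad\text{and}\qquad\frac cd\ge CpK\sqrt k\,\frac Nm.
\]
Then there are $A\in\R^{m\times N}$ and $\alpha,\beta>0$ such that, for all $(u^\dagger,v^\dagger)\in\Scdk$, the component $u$ of every minimizer of \eqref{eq:multiq} has the same support and signs as $u^\dagger$.

In particular, with $p=4+\log(kN/m)$ it suffices that
\[
m\ge C_0k\log\frac{kN}m\qquad\text{and}\qquad
\frac cd\ge C_0\sqrt k\,\frac Nm\log\frac{kN}m.
\]
\end{theorem}

\begin{proof}
Let $M=\lceil C_1pK^2k\rceil$ and $n=\lceil2\rho M\rceil\le3\rho M$. We use the low $M^*$-estimate \cite{PTJ}: every symmetric convex body $\Omega\subset\R^n$ has a section of codimension at most $M$ whose Euclidean radius is at most $C_2M^{-1/2}\,\E\sup_{z\in\Omega}\langle\zeta,z\rangle$, where $\zeta$ is standard Gaussian. Apply it to the unit ball of $\ell^q$, using $\E\|\zeta\|_p\le\sqrt p\,n^{1/p}$. We obtain $A_0\in\R^{M\times n}$ and a finite number $L$, depending on $A_0$ and $q$, with
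\begin{equation}\label{eq:kashin}
\|z\|_2\le\eta\|z\|_q+L\|A_0z\|_2\quad\text{for all }z,
\qquad\eta=C_2\sqrt{p/M}\;n^{1/p}.
\end{equation}
Since $p\ge4$ and $(K^2k)^{1-2/p}=\rho^{2/p}k^{1/q}$, we have $\eta^2k^{1/q}\le4C_2^2C_1^{-1/2}$ for $C_1\ge1$. Also $\eta n^{1/q}\le3C_2\rho\sqrt{pM}$. Put $\lambda=c/2$. Choosing first $C_1$ and then $C$ large, we get
\begin{equation}\label{eq:par}
M\le m,\qquad\eta k^{1/(2q)}\le\frac1{16},\qquad
\eta n^{1/q}d\le\frac\lambda{16},\qquad d\le\frac\lambda2.
\end{equation}

Let $A$ be block diagonal with $\lfloor m/M\rfloor$ copies of $A_0$. It has at least $N$ columns; delete the surplus and add zero rows if needed. The functional splits over the blocks, and \eqref{eq:kashin} holds in each of them. We may therefore consider a single block.

Set $\beta=\alpha\lambda^{1-q}$. For fixed $x=u+v$, the optimal $v_j$ is the projection of $x_j$ onto $[-\lambda,\lambda]$. With $x^\dagger=u^\dagger+v^\dagger$, the vector $x$ thus minimizes
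\[
F(x)=\frac1{2\alpha}\|A_0(x-x^\dagger)\|_2^2+\sum_jH(x_j).
\]
Here $H$ is convex and $1$-Lipschitz, and $H(t)=\lambda^{1-q}|t|^q/q$ for $|t|\le\lambda$.

It suffices to prove $\|x-x^\dagger\|_2<\lambda/2$. Indeed, this gives $\|x-u^\dagger\|_\infty<\lambda$. So $|x_j|<\lambda$ outside $I=\supp u^\dagger$, while $x_j\sgn u_j^\dagger>\lambda$ on $I$.

Suppose the contrary. By convexity there is $z$ with $\|z\|_2=\lambda/2$ and $F(x^\dagger+z)\le F(x^\dagger)$. On the complement $J$ of $I$ we have $|v_j^\dagger+z_j|\le\lambda$. Hence
\begin{equation}\label{eq:compare}
\frac{\|A_0z\|_2^2}{2\alpha}+\frac{\lambda^{1-q}}q\|(v^\dagger+z)_J\|_q^q
\le\frac{\lambda^{1-q}}q\,nd^q+\frac{\sqrt k\,\lambda}2.
\end{equation}
It follows that $\|z_J\|_q\le2n^{1/q}d+\lambda k^{1/(2q)}$. Moreover, $\|z_I\|_q\le k^{1/q-1/2}\|z\|_2\le\lambda k^{1/(2q)}$. By \eqref{eq:par} we obtain $\eta\|z\|_q\le\lambda/4$.

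The right-hand side of \eqref{eq:compare} does not depend on $u^\dagger$, $v^\dagger$ or $\alpha$. So one sufficiently small $\alpha$ ensures $L\|A_0z\|_2<\lambda/4$ in all cases. This contradicts \eqref{eq:kashin}.

The last statement follows because $K\le e$ for the given $p$.
\end{proof}

No method can do better, apart from the logarithm. This is a short consequence of the linear-size $\ell^1$-sparsifiers of Reis and Rothvoss \cite{RR}; see also \cite[Corollary 1.2]{DK}. Their result states that, for every $A\in\R^{m\times N}$ with columns $a_j$, there are a set $V$ with $|V|\le C_3m$ and weights $\omega_j>0$ such that $\tilde A=(\omega_ja_j)_{j\in V}$ satisfies
\begin{equation}\label{eq:RR}
\tfrac12\|A^*\xi\|_1\le\|\tilde A^*\xi\|_1\le\tfrac32\|A^*\xi\|_1
\qquad\text{for all }\xi\in\R^m.
\end{equation}

\begin{proposition}\label{pr:info}
Let $N\ge2m$. If the data \eqref{eq:model} determine $\supp u^\dagger$ on $\Scdk$, then $c/d\ge C^{-1}\sqrt k\,N/m$.
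\end{proposition}

\begin{proof}
We find an index $i$ and a decomposition $a_i=A(h+f)$, where $h_i=0$, $h$ is $(k-1)$-sparse, and $\|f\|_\infty\le C/(\rho\sqrt k)$. This suffices. Indeed, let $\chi$ be a large multiple of the indicator of $\supp h$. The pairs $(te_i+\chi,0)$ and $(th+\chi,tf)$ have the same data and different supports. If $c\|f\|_\infty<d$, both belong to $\Scdk$ for $t$ slightly larger than $c$.

Suppose first that $N\le2C_3m$. The orthogonal projection $\Pi$ onto $\ker A$ has a diagonal entry $\Pi_{ii}\ge1/2$. The vector $x=e_i-\Pi e_i/\Pi_{ii}$ satisfies $Ax=a_i$, $x_i=0$ and $\|x\|_2\le1$. Let $h$ consist of its $k-1$ entries of largest modulus. Then $f=x-h$ has $\|f\|_\infty\le k^{-1/2}$.

Now suppose that $N>2C_3m$. By \eqref{eq:RR}, $A$ and $\tilde A$ have the same range. Let $\tilde A^+$ be the pseudoinverse of $\tilde A$. Insert $\xi=(\tilde A^+)^*\zeta$ into \eqref{eq:RR}, with $\zeta$ standard Gaussian, and take expectations. Since $\tilde A^+\tilde A$ is an orthogonal projection, we obtain $\sum_i\|\tilde A^+a_i\|_2\le2|V|$. So for some $i\notin V$, the vector $x=\tilde A^+a_i$ has $\|x\|_2\le4C_3/\rho$.

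The $k-1$ entries of $x$ of largest modulus, multiplied by their weights, define $h$. The remainder $x'$ satisfies $\|x'\|_\infty\le\|x\|_2/\sqrt k$. The upper bound in \eqref{eq:RR} compares support functions and shows that $\tilde A[-1,1]^V\subset\frac32A[-1,1]^N$. Hence $\tilde Ax'=Af$ for some $f$ with $\|f\|_\infty\le\frac32\|x'\|_\infty$.
\end{proof}

\begin{remark}
For $N\ge2m$ and $k$ large compared with $\log^2(kN/m)$, Theorems~\ref{th:oracle} and~\ref{th:subq} separate multi-penalty from single-penalty regularization. The functional \eqref{eq:multiq}, with fixed parameters, recovers all signs at a noise level where the Lasso fails for every matrix and every parameter choice rule.

Theorems~\ref{th:lower} and~\ref{th:oracle} concern the support of the minimizer itself and do not cover post-processing. We have not determined the optimal constant outside the range \eqref{eq:law}. We also leave open whether the order $kN/m$ remains necessary for $q>2$, or when $\beta$ is chosen depending on the signal.
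\end{remark}

\end{document}
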